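# Anti-Ergodic Theorems for Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** It is asked when Bayes' rule concentrates the credibilities of competing hypotheses, if no hypothesis need be true or uniquely best. The centre of concentration may move with the data. For a stationary ergodic source with finitely many outcomes and a closed set of hypotheses, an exact criterion is proved. Almost surely, every prior not wholly refuted by the data concentrates outside a set of stages of density zero, if and only if no two distinct hypotheses have a log-likelihood ratio bounded in probability. This criterion fails for countably many outcomes. For independent, identically distributed data of any kind, and every set of hypotheses whose densities relative to the source lie between $1/M$ and $M$, the largest expected dispersion that a prior can leave at a given stage is determined up to factors depending only on $M$. The upper bound needs no lower bound on the densities, and extends to arbitrary data subjected to independent random replacement. Finally, for bounded, separated lists of hypotheses containing one at finite divergence from an independent, identically distributed source, the priors that always drive the inductive entropy to zero in probability are exactly those decaying faster than every power.

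## 1. Introduction and methodological remarks

### • A. The requirement of anti-ergodicity

The last of Watanabe's ten requirements for a theory of induction [1] is that credibility should gather on fewer and fewer hypotheses, however it is spread at first. He named this property anti-ergodicity. His inverse H-theorem supports it for finitely many hypotheses, with the observed counts replaced by their expectations. When several hypotheses fit equally well, that replacement predicts a lasting division of credibility among them, and he left the fluctuations in this case untreated. He also set aside the general case of infinitely many hypotheses.

A small example shows what is at stake. Let a fair coin be judged by the hypotheses that its bias is $2/3$ or $1/3$. The odds are multiplied by $2^{\text{heads}-\text{tails}}$. The learner is almost certain at nearly every stage, and yet changes sides infinitely often. Concentration of the credibilities is thus a different matter from their convergence. We ask how far concentration is a law of Bayes' rule itself, valid whatever the a priori credibilities may be.

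### • B. Earlier work

Berk [2] showed, under regularity conditions, that the credibility gathers on the set of hypotheses closest to the source in Kullback–Leibler divergence. Shalizi [3] extended this to dependent data. These theorems leave open the distribution within that set, which may be the whole model. The rate theorems of Ghosal, Ghosh and van der Vaart [4] and of Kleijn and van der Vaart [5] concern contraction towards fixed targets, and require enough prior mass near them.

The closest results are those of Yang and Zhu [6] and of Huggins and Miller [7]. They show that among finitely many equally wrong models, one randomly selected model takes nearly all the credibility. Their method is the central limit theorem for log-likelihood ratios. Grünwald and Langford [8] showed that an infinite list with polynomially decaying priors can make Bayes' rule inconsistent when all hypotheses are wrong.

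### • C. Contents of the present paper

Three questions are treated.

(1) *Which sources force concentration?* For finitely many outcomes, Theorem 1 gives a necessary and sufficient condition covering every stationary ergodic source and every closed set of hypotheses. Its positive part holds for individual sequences, and simultaneously for all priors that are not wholly refuted. Theorem 2 shows that passing from pairs of hypotheses to a continuum is a real step: with countably many outcomes, every pair may be decided while the whole remains undecided.

(2) *Which sets of hypotheses concentrate, and how fast?* For independent, identically distributed (i.i.d.) data and densities bounded above and below, Theorems 3 and 4 find the order of the worst dispersion over all priors, model by model. For a fixed nontrivial parametric model of this kind, the worst root-mean-square width after $\nu$ observations is of order $\nu^{-1/4}$.

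(3) *Which priors force the entropy to zero?* Theorem 5 answers this for i.i.d. data and bounded, separated lists containing a hypothesis at finite divergence from the source.

None of these theorems asserts that the decrease is monotone, or that the centre is near the truth.

### • D. Origin of the methods

Section 3 passes to invariant measures of the updating map, in the manner of Krylov and Bogolyubov. Bates and Chatterjee [9] used such a passage to study the localization of polymers. The principle that a nondegenerate equivariant measure forces a cocycle to be bounded goes back to Furstenberg. Our counterexample uses a multiplicative cascade [10].

Section 4 starts from the exchange of one observation for another. Related identities connect posterior fluctuations with generalization error [11, 12], and a related Gaussian argument bounds covariances by a Gaussian width [13]. The additional step here, Lemma 1, reduces the model to a finite net at a cost quadratic in its mesh, with no reference to the prior. Lemma 2 uses Lindeberg's replacement method for a smoothed maximum, as in [14].

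## 2. Basic concepts

### • A. Credibility and dispersion

Let $\mathfrak D$ be the space of outcomes and $\mathfrak H$ the set of hypotheses. Hypothesis $\theta$ gives outcome $x$ a finite likelihood $f_\theta(x)\ge0$, jointly measurable in $\theta$ and $x$. From a prior $\pi$ and data $X_1,\dots,X_\nu$ we form the credibilities

$$q^{(\nu)}(d\theta)=Z_\nu^{-1}\prod_{t\le\nu}f_\theta(X_t)\,\pi(d\theta).\tag{2.1}$$

Averages under $q^{(\nu)}$ are written $\langle\cdot\rangle_\nu$, and $\mathbb E$ is expectation under the actual source. The forecast is $\bar f_\nu=\langle f_\theta\rangle_\nu$. For a countable list, the inductive entropy is

$$U^{(\nu)}=-\sum_k q^{(\nu)}_k\log q^{(\nu)}_k .$$

From Section 3D onwards, the $f_\theta$ are probability densities relative to a law $\gamma$ on $\mathfrak D$. We write $\gamma(h)=\int h\,d\gamma$, and $\|\cdot\|$ for the norm of $L^2(\gamma)$. The Hellinger distance and the *dispersion* are

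$$d(f,f')=\|\sqrt f-\sqrt{f'}\|,\qquad V^{(\nu)}=\iint d^2(f_\theta,f_{\theta'})\,q^{(\nu)}(d\theta)\,q^{(\nu)}(d\theta').\tag{2.2}$$

The dispersion is small when two hypotheses drawn according to their credibilities nearly agree. No centre enters its definition. A set is *$\varepsilon$-separated* if its members are at mutual distance at least $\varepsilon$.

A prior is *admissible* at stage $\nu$ if, almost surely, $0<Z_\nu<\infty$ and $\bar f_\nu>0$ $\gamma$-almost everywhere. This excludes the refutation of all hypotheses by the data or by one further draw from $\gamma$.

### • B. Quoted theorems

We use the following theorem of Schmidt [15]. Let $\sigma$ be an invertible ergodic transformation preserving a standard probability space, and let $h$ be real and measurable. The sums $\sum_{t<m}h\circ\sigma^t$, $m\ge1$, are bounded in probability if and only if $h=G\circ\sigma-G$ for some finite measurable $G$.

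For a finite set $T$ of densities, let $(W_u)_{u\in T}$ be centred Gaussian variables with covariances $\gamma(\sqrt{uu'})$. The *Gaussian width* of $T$ is $w(T)=\mathbb E\max_TW_u$. We use three standard facts [16].

*Sudakov–Fernique.* If all increments of one centred Gaussian vector have variances no larger than those of another, its expected maximum is no larger.

*Sudakov's bound and the maximal inequality.* There is a universal $\kappa>0$ such that, for $\varepsilon$-separated $T$,

$$\kappa\varepsilon\sqrt{\log|T|}\le w(T)\le\sqrt{2\log|T|}.\tag{2.3}$$

*Dudley's bound.* The width is at most a universal constant times $\int_0^2\sqrt{\log N_T(s)}\,ds$, where $N_T(s)$ is the largest size of an $s$-separated subset of $T$.

## 3. Data with definite word frequencies

### • A. Statement of theorem

Let $\mathfrak D$ be finite, and let $\mu$ be a stationary ergodic law on $\Omega=\mathfrak D^{\mathbb N}$ giving each outcome positive probability. A sequence is *generic* for $\mu$ if each finite word occurs in it with the limiting frequency prescribed by $\mu$. Almost every sequence is generic.

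Here a hypothesis is a vector $p\in[0,1]^{\mathfrak D}$ of likelihoods. It is *positive* if none of its entries vanishes. We do not require the entries to sum to one. Markov hypotheses of a fixed order are therefore included, by taking as outcomes the overlapping words that have positive probability.

Two positive hypotheses $p,p'$ are *tied* if the sums

$$\sum_{t\le m}\log\frac{p(X_t)}{p'(X_t)},\qquad m=1,2,\dots,\tag{3.1}$$

are bounded in probability under $\mu$. This is much stronger than fitting equally well. The two coins of Section 1A, for instance, are not tied.

**Theorem 1.** *Let $\mathfrak H\subset[0,1]^{\mathfrak D}$ be closed.*

*(a) Let the data be any sequence generic for $\mu$, and let the prior give positive mass to the positive hypotheses. If $\varphi\ge0$ is continuous on $\mathfrak H\times\mathfrak H$ and vanishes on tied pairs, then*

$$\frac1N\sum_{\nu<N}\iint\varphi\,dq^{(\nu)}dq^{(\nu)}\longrightarrow0 .\tag{3.2}$$

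*In particular, if no two distinct members of $\mathfrak H$ are tied, then*

$$\Delta^{(\nu)}=\iint|p-p'|^2\,dq^{(\nu)}dq^{(\nu)}$$

*tends to zero outside a set of stages of density zero.*

*(b) If all members of $\mathfrak H$ are positive, (a) remains true when the credibilities are replaced by arbitrary distributions on $\mathfrak H$ at a set of stages of density zero.*

*(c) If two distinct members are tied and each has prior $1/2$, then $\liminf_N N^{-1}\sum_{\nu<N}\Delta^{(\nu)}>0$ for $\mu$-almost every sequence.*

The prior in (a) and the replacements in (b) may be chosen with knowledge of the entire infinite sequence. Part (b) thus accommodates Watanabe's demand that priors may be revised, and new hypotheses admitted, in the course of the experiment.

### • B. Proof of first theorem

*Step 1. Passage to a stationary state.* Let $\mathcal P$ be the compact metrizable space of probability measures on $\mathfrak H$, and let $\sigma$ be the shift on $\Omega$. On $\Omega\times\mathcal P$ define

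$$z(\omega,q)=\int p(\omega_1)\,q(dp),\qquad F(\omega,q)=\Big(\sigma\omega,\ \frac{p(\omega_1)\,q(dp)}{z(\omega,q)}\Big).\tag{3.3}$$

Where $z=0$, put $F(\omega,q)=(\sigma\omega,q)$. The map $F$ is continuous on the open set $\{z>0\}$. If $x$ is the data sequence, the points $(\sigma^\nu x,q^{(\nu)})$ form an orbit of $F$. Let $\lambda_N$ be the empirical measure of its first $N$ points, and let $\lambda$ be any subsequential weak limit.

Choose $\delta>0$ such that $\pi_\delta=\pi\{\min_ip(i)\ge\delta\}$ is positive. The values of $z$ along the orbit multiply to $Z_N$, so

$$\int-\log z\,d\lambda_N=-\frac1N\log Z_N\le-\log\delta-\frac1N\log\pi_\delta .\tag{3.4}$$

Since $-\log z$ is nonnegative and lower semicontinuous, $\lambda\{z>0\}=1$. The measures $\lambda_N$ and $\lambda_N\circ F^{-1}$ differ only in two atoms of mass $1/N$. The continuous mapping theorem therefore shows that $\lambda$ is $F$-invariant. Its marginal on $\Omega$ is $\mu$, because $x$ is generic.

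The function $q\mapsto\iint\varphi\,dq\,dq$ is continuous. To prove (3.2), it is enough to show that $q\otimes q$ is carried by tied pairs, $\lambda$-almost surely.

Almost every ergodic component of $\lambda$ is carried by $\{z>0\}$. It also has marginal $\mu$, since $\mu$ is ergodic. We may therefore suppose $\lambda$ ergodic. Write $(\sigma^m\omega,q_m)=F^m(\omega,q_0)$ for the resulting stationary process.

*Step 2. The support is fixed.* Once outcome $i$ has appeared among $\omega_1,\dots,\omega_m$, we have $q_m\{p(i)=0\}=0$. The probability of such an appearance tends to one, and $q_m$ has the law of $q_0$. Hence $q_0$ is almost surely carried by positive hypotheses.

Use the coordinates $u=\log p\in\mathbb R^{\mathfrak D}$. If $n_m$ is the vector of counts in $\omega_1,\dots,\omega_m$, then

$$q_m(du)\propto e^{u\cdot n_m}q_0(du).\tag{3.5}$$

All the $q_m$ have the same null sets. For each open set $O$ in a countable base, the event $\{q_0(O)>0\}$ is thus invariant, and has probability zero or one. The support of $q_0$ is consequently a nonrandom closed set $C$.

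*Step 3. Any two points of the support are tied.* Let $L$ be the linear span of $C-C$, and let $P$ be the orthogonal projection on $L$. If $L=\{0\}$, there is nothing to prove. Otherwise choose $u_0,\dots,u_k\in C$ so that the differences $u_j-u_0$, $1\le j\le k$, form a basis of $L$. For some $c>0$,

$$\max_j|(u_j-u_0)\cdot y|\ge c\,|Py|\qquad\text{for all }y.\tag{3.6}$$

Let $A_j$ be the open ball of radius $c/4$ about $u_j$, and put $G_j(q)=\log[q(A_j)/q(A_0)]$. This is almost surely finite. For $u\in C\cap A_j$ we have $u-u_j\in L$, and hence $|(u-u_j)\cdot n_m|\le(c/4)|Pn_m|$. Equation (3.5) now gives

$$\big|G_j(q_m)-G_j(q_0)-(u_j-u_0)\cdot n_m\big|\le\frac c2|Pn_m|.$$

Combining this with (3.6),

$$\frac c2|Pn_m|\le\max_j|G_j(q_m)-G_j(q_0)|.\tag{3.7}$$

By stationarity, the right side is bounded in probability. For $u,u'\in C$ the sum (3.1) equals $(u-u')\cdot Pn_m$, so these hypotheses are tied. This proves (3.2). A nonnegative sequence whose averages tend to zero tends to zero outside a set of density zero, and (a) follows.

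In case (b), compactness bounds $z$ away from zero, so (3.4) is not needed. The replacements alter only $o(N)$ of the first $N$ transitions. Thus $\lambda$ is again invariant, and the rest of the proof is unchanged.

For (c), apply Schmidt's theorem to the two-sided extension of $\mu$. The log-odds at stage $\nu$ equal $G(\sigma^\nu\omega)-G(\omega)$. Choose $K$ such that $|G|\le K$ with probability at least $1/2$. By the ergodic theorem, the log-odds are at most $K+|G(\omega)|$ in absolute value on a set of stages of density at least $1/2$. On these stages $\Delta^{(\nu)}$ is bounded away from zero. ∎

### • C. Examples

*Normal sequences.* If $\mu$ is i.i.d., distinct hypotheses are never tied, by the law of large numbers and the central limit theorem. Theorem 1(a) therefore gives concentration along the digits of every normal number.

*The urn with dependent drawings.* Let $\mathfrak D=\{0,1\}$ and $\alpha=\mu\{X_1=1\}$. The summands in (3.1) must have mean zero for a tied pair. For distinct hypotheses they are then a nonzero multiple of $X_t-\alpha$, so a tie implies $X_1-\alpha=G\circ\sigma-G$. In that case $e^{2\pi iG}$ is an eigenfunction of the shift with eigenvalue $e^{-2\pi i\alpha}\ne1$. A weakly mixing source has no such eigenfunction. It therefore forces concentration, in the sense of Theorem 1, for every prior on the bias in $(0,1)$, however slowly its correlations decay.

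*A permanent tie.* Let $X_t=Y_t-Y_{t-1}$, where the $Y_t$ are independent fair bits. On the outcomes $(-1,0,1)$ take $p=(\frac14,\frac14,\frac12)$ and $p'=(\frac12,\frac14,\frac14)$. The likelihood ratio is $2^{Y_\nu-Y_0}$. These two different hypotheses are never decided, although the source is mixing.

### • D. Infinitely many outcomes

Inequality (3.6) rests on finite dimension. The next theorem shows that the restriction cannot simply be dropped.

**Theorem 2.** *There are a countable $\mathfrak D$, a stationary mixing source with one-observation law $\gamma$, a $d$-compact set of positive densities, and a prior, with the following properties. The absolute log-likelihood ratio of any two distinct hypotheses tends to infinity in probability, and yet $\inf_\nu\mathbb EV^{(\nu)}>0$.*

*Proof.* To each nonempty binary word $v$ attach an independent two-state chain $g_v(t)\in\{0,1\}$. It starts from a fair bit and changes state at each step with probability $4^{-|v|}$. The datum at time $t$ is the array of increments

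$$s_v(t)=g_v(t)-g_v(t-1).$$

Since $\sum_v4^{-|v|}=1$, only finitely many entries are nonzero, and $\mathfrak D$ may be taken countable. A product of mixing chains is mixing, so the source is stationary and mixing.

The hypotheses are the infinite binary sequences $\theta$, with the uniform prior. Writing $v\prec\theta$ when $v$ is a prefix of $\theta$, put

$$f_\theta(s)=c_0\exp\Big(\frac12\sum_{v\prec\theta}s_v\Big).\tag{3.8}$$

The normalizing constant $c_0$ is positive, and by symmetry it does not depend on $\theta$. The map $\theta\mapsto f_\theta$ is injective, and it is $d$-continuous by Scheffé's lemma. The model is therefore compact, and its halves $\theta_1=0$ and $\theta_1=1$ are a positive distance apart.

Put $D_v=g_v(\nu)-g_v(0)$. These variables are independent and symmetric. As $\nu\to\infty$, each tends in law to the distribution $(\frac14,\frac12,\frac14)$ on $\{-1,0,1\}$. The log-likelihood ratio of distinct hypotheses is $\frac12\sum\pm D_v$, taken over infinitely many $v$. Condition on all but $J$ of these terms. The probability that the sum lies in a given bounded interval has upper limit $O(J^{-1/2})$. As $J$ is arbitrary, the first assertion follows.

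Next put $A_v=e^{D_v/2}/\mathbb Ee^{D_v/2}$. The denominator depends only on $|v|$ and $\nu$, so the likelihood of $\theta$ is proportional to $\prod_{v\prec\theta}A_v$. These products converge and their moments factorize, because $\sum_v\Pr(D_v\ne0)\le\nu$. Moreover,

$$\mathbb EA_v=1,\qquad \mathbb EA_v^2\le\cosh1<1.6 .$$

Let $Q_j$ be the prior average of the product over the half $\theta_1=j$. Two independent sequences in that half share exactly $k\ge1$ nonempty prefixes with probability $2^{-k}$. Hence

$$\mathbb EQ_j=1,\qquad \mathbb EQ_j^2\le\sum_{k\ge1}0.8^k=4 .$$

The Paley–Zygmund inequality gives $\Pr(Q_j\ge\frac12)\ge\frac1{16}$, and Markov's inequality gives $\Pr(Q_j>32)\le\frac1{32}$. Since $Q_0$ and $Q_1$ are independent, both lie in $[\frac12,32]$ with probability at least $2^{-10}$. Each half then has credibility at least $1/65$. These bounds hold for every $\nu$. ∎

## 4. Rate of concentration

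### • A. Statement of theorems

Let $\mathfrak D$ now be arbitrary. For a finite nonempty $T\subset\mathfrak H$, put $\varepsilon(T)=\sup_\theta\min_{u\in T}d(f_\theta,u)$. For $s>0$ define

$$\Gamma(s)=\inf_T\Big\{\varepsilon(T)^2+\frac{w(T)}{\sqrt s}+\frac{\log|T|}{s}\Big\}.\tag{4.1}$$

This function depends only on the Hellinger geometry of $\mathfrak H$. It tends to zero exactly when $\mathfrak H$ is totally bounded.

We say that the data have *noise level* $\eta\in(0,1]$ if they arise as follows. An arbitrary sequence is laid down, which may be random, dependent and nonstationary. Each term is then replaced, independently of everything else and with probability $\eta$, by a fresh draw from $\gamma$. The case $\eta=1$ is that of i.i.d. data with law $\gamma$.

**Theorem 3.** *Let the data have noise level $\eta$.*

*(a) If $f_\theta\le M$ for all $\theta$, then for every $\nu\ge1$ and every admissible prior,*

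$$\mathbb EV^{(\nu)}\le64M\,\Gamma(\eta\nu).\tag{4.2}$$

*(b) If $\mathfrak H$ is totally bounded, then $\mathbb EV^{(\nu)}\to0$ uniformly over admissible priors, even when the densities are unbounded.*

**Theorem 4.** *Let the data be i.i.d. with law $\gamma$, and let $1/M\le f_\theta\le M$ for all $\theta$, where $M>1$.*

*(a) There is $c(M)>0$, depending only on $M$, such that for every $\nu\ge1$,*

$$c(M)\,\Gamma(\nu)\le\sup_\pi\mathbb EV^{(\nu)}\le64M\,\Gamma(\nu).\tag{4.3}$$

*(b) If $\mathfrak H$ is not totally bounded, one fixed prior has $\liminf_\nu\mathbb EV^{(\nu)}>0$. Thus $\mathbb EV^{(\nu)}\to0$ for every prior if and only if $\mathfrak H$ is totally bounded.*

The unfavourable prior in (4.3) may depend on $\nu$.

Theorem 3 will be proved for $\sigma$-finite priors as well. It therefore covers any likelihoods $p_\theta$ with $0<\gamma(p_\theta)<\infty$: apply it to $f_\theta=p_\theta/\gamma(p_\theta)$, and absorb $\gamma(p_\theta)^\nu$ into the prior. Part (b) also shows that any positive noise level removes the indecision of Theorem 2.

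### • B. Exchange of one observation

For i.i.d. data with law $\gamma$, let

$$R_k(T)=\mathbb E\max_{u\in T}\frac1k\sum_{t\le k}\big(u(X_t)-1\big).$$

**Lemma 1.** *For such data, every $k\ge0$ and every admissible $\sigma$-finite prior,*

$$\mathbb EV^{(k)}\le4\varepsilon(T)^2+2R_{k+1}(T).\tag{4.4}$$

*Proof.* For $a,c\ge0$ and $b>0$, expansion gives

$$\Big(\frac{a^2}{b^2}-1\Big)(c^2-b^2)=\Big(b-\frac{ac}b\Big)^2-(a-c)^2 .$$

If $b$ lies between $a$ and $c$, then $|a-b|\le|a-c|$. Otherwise $a$ lies between $b$ and $ac/b$, so $|a-b|\le|b-ac/b|$. In both cases,

$$(a-b)^2\le\Big(\frac{a^2}{b^2}-1\Big)(c^2-b^2)+2(a-c)^2 .\tag{4.5}$$

Let $u_\theta$ be the member of $T$ nearest to $f_\theta$, taking the first in a fixed order if there are several. Substitute for $a^2,b^2,c^2$ the values of $f_\theta,\bar f_k,u_\theta$ at $X_{k+1}$, and average under $q^{(k)}$. The factor $a^2/b^2$ is the density of $q^{(k+1)}$ relative to $q^{(k)}$. Taking expectations,

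$$\mathbb E\langle d^2(f_\theta,\bar f_k)\rangle_k\le\mathbb E\langle u_\theta(X_{k+1})\rangle_{k+1}-\mathbb E\langle u_\theta(X_{k+1})\rangle_k+2\varepsilon(T)^2 .$$

The subtracted term equals one, because $X_{k+1}$ is independent of $q^{(k)}$. Since $q^{(k+1)}$ is symmetric in the data, the first term equals

$$\mathbb E\Big\langle\frac1{k+1}\sum_{t\le k+1}u_\theta(X_t)\Big\rangle_{k+1}\le1+R_{k+1}(T).$$

Finally, $V^{(k)}$ is twice the variance of the random element $\sqrt{f_\theta}$ of $L^2(\gamma)$. It is therefore at most $2\langle d^2(f_\theta,\bar f_k)\rangle_k$. ∎

### • C. Comparison with Gaussian variables

**Lemma 2.** *Let $(\xi_u)_{u\in T}$ be finitely many functions with $\gamma(\xi_u)=0$ and $|\xi_u|\le b$. Let $G$ be a centred Gaussian vector with the same covariances, and put $g=\mathbb E\max_TG_u$. For i.i.d. data with law $\gamma$,*

$$\tfrac12\sqrt k\,g-2b\log|T|\le\mathbb E\max_{u\in T}\sum_{t\le k}\xi_u(X_t)\le16\sqrt k\,g+2b\log|T|.\tag{4.6}$$

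*Proof.* By scaling, take $b=\frac12$. Fix a probability vector $r$ on $T$. For a centred random vector $Y$, put

$$\Phi(Y)=\mathbb E\log\sum_ur_ue^{Y_u}.$$

Subtracting $\sum_ur_uY_u$ from all coordinates leaves $\Phi$ unchanged. Make this subtraction in both $\xi(X_1)$ and $G$. The coordinates of the first vector then lie in $[-1,1]$, and the two vectors have the same variances $\sigma_u^2\le1$. Put $v=\sum_ur_u\sigma_u^2$.

We use the elementary inequalities

$$e^y\ge1+y+\tfrac13\min(y^2,1),\qquad e^y\le1+y+y^2\quad(|y|\le1),$$

and $\log(1+z/3)\ge z/4$ for $0\le z\le1$. They give $v/4\le\Phi(\xi)\le v$, and

$$\Phi(G)\ge\tfrac14\sum_ur_u\,\mathbb E\min(G_u^2,1)\ge v/16 .$$

The last step holds because a standard normal variable exceeds one in absolute value with probability greater than $1/4$. Jensen's inequality gives

$$\Phi(16G)\ge16\,\Phi(G),\qquad \Phi(G/2)\le\log\sum_ur_ue^{\sigma_u^2/8}\le v/4 .$$

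Thus, for every $r$,

$$\Phi(G/2)\le\Phi(\xi)\le\Phi(16G).\tag{4.7}$$

Return to the original vectors. In $\mathbb E\log\sum_u\exp\sum_t\xi_u(X_t)$, replace the summands one at a time by independent copies of $G/2$, or of $16G$. Conditionally on the other summands, each replacement is an instance of (4.7). The Gaussian copies add up to $\frac12\sqrt k\,G$ or $16\sqrt k\,G$ in law. Since $\log\sum_ue^{y_u}$ lies between $\max y_u$ and $\max y_u+\log|T|$, we obtain (4.6). ∎

### • D. Proof of third theorem

Condition on the underlying sequence and on the positions replaced up to stage $\nu$. Let $K$ be the number of these positions. The likelihood of the unreplaced data can be absorbed into the prior, leaving $K$ independent draws from $\gamma$. Lemma 1 does not depend on the prior, so

$$\mathbb EV^{(\nu)}\le4\varepsilon(T)^2+2\,\mathbb ER_{K+1}(T).\tag{4.8}$$

If the densities are at most $M$, then $M\ge1$, $|u-1|\le M$ and $\|u-u'\|\le2\sqrt M\,d(u,u')$. Lemma 2 and the Sudakov–Fernique inequality give

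$$R_k(T)\le32\sqrt{M/k}\;w(T)+2M\,\frac{\log|T|}k .$$

For the binomial variable $K$ we have $\mathbb E(K+1)^{-1}\le(\eta\nu)^{-1}$, and hence $\mathbb E(K+1)^{-1/2}\le(\eta\nu)^{-1/2}$. Substitution in (4.8) proves (a).

For (b), fix $T$. The sequence $R_k(T)$ is bounded, and it tends to zero by the $L^1$ law of large numbers. Since $K\to\infty$ in probability, the right side of (4.8) tends to $4\varepsilon(T)^2$. By total boundedness, this can be made arbitrarily small. ∎

### • E. Proof of fourth theorem

The upper bound is Theorem 3. For the lower bound, put

$$\xi_\theta=\log f_\theta-\gamma(\log f_\theta),\qquad S_\theta=\sum_{t\le\nu}\xi_\theta(X_t).$$

*Step 1. Two estimates.* For two hypotheses at distance $d$, the bounds on the densities show that $\|f-f'\|$ and $\|\xi-\xi'\|$ are at most $2\sqrt M\,d$. Since $\gamma(f-f')=0$, we also have

$$\gamma\big((f-f')(\xi-\xi')\big)=\gamma\big((f-f')\log(f/f')\big)\ge4d^2 .$$

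Here we used $(a^2-b^2)\log(a^2/b^2)\ge4(a-b)^2$. The Cauchy–Schwarz inequality now gives $\|\xi-\xi'\|\ge2d/\sqrt M$. As $|\xi_\theta|\le2\log M$, Lemma 2 and the Sudakov–Fernique inequality yield

$$\mathbb E\max_TS\ge\sqrt{\nu/M}\;w(T)-4\log M\,\log|T|.\tag{4.9}$$

For any prior, symmetry in the data and $\mathbb E\langle\xi(X_\nu)\rangle_{\nu-1}=0$ give

$$\mathbb E\langle S\rangle_\nu=\nu\,\mathbb E\big[\langle\xi(X_\nu)\rangle_\nu-\langle\xi(X_\nu)\rangle_{\nu-1}\big]=\nu\,\mathbb E\int\frac{\operatorname{Cov}_{\nu-1}(\xi(x),f(x))}{\bar f_{\nu-1}(x)}\,\gamma(dx).$$

The covariance is half the average of $(\xi-\xi')(f-f')$ over two independent draws from $q^{(\nu-1)}$. By Cauchy–Schwarz and $\bar f_{\nu-1}\ge1/M$, the integral is at most $2M^2V^{(\nu-1)}$. Since $q^{(\nu-1)}\le M^2q^{(\nu)}$, it follows that

$$\mathbb E\langle S\rangle_\nu\le2M^6\,\nu\,\mathbb EV^{(\nu)}.\tag{4.10}$$

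*Step 2. An unfavourable prior.* Write $V^*=\sup_\pi\mathbb EV^{(\nu)}$. Until the end of Step 3, $c$ and $C$ denote positive constants depending only on $M$.

On a finite set $T$, take the prior proportional to $\exp[-\nu\gamma(\log f)]$. The credibilities are then proportional to $e^S$, and

$$\langle S\rangle_\nu=\log\sum_Te^S-U^{(\nu)}\ge\max_TS-\log|T|.$$

With $A=\sqrt M(1+4\log M)$, inequalities (4.9) and (4.10) give

$$V^*\ge c\Big(\frac{w(T)}{\sqrt\nu}-A\frac{\log|T|}\nu\Big).$$

Put $\rho=(\kappa/2A)^2$. Suppose that $T$ is $\varepsilon$-separated and $\log|T|\le\rho\nu\varepsilon^2$. By (2.3), the subtracted term is at most half of the first. For such $T$, therefore,

$$V^*\ge c\Big(\frac{w(T)}{\sqrt\nu}+\frac{\log|T|}\nu\Big).\tag{4.11}$$

*Step 3. Choice of scale.* Call $\varepsilon$ *coarse* if every $\varepsilon$-separated subset of $\mathfrak H$ has at most $\exp(\rho\nu\varepsilon^2)$ members. The value $2$ is coarse. We may suppose that two hypotheses are at positive distance, for otherwise $\Gamma=0$. Sufficiently small values are then not coarse. Choose a coarse $\varepsilon$ for which $\varepsilon/2$ is not coarse.

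A maximal $\varepsilon$-separated set $T$ has $\varepsilon(T)\le\varepsilon$ and satisfies (4.11). Hence $\Gamma(\nu)\le\varepsilon^2+CV^*$. It remains to prove $V^*\ge c\varepsilon^2$.

Put $\ell=\rho\nu\varepsilon^2/4$. There is an $(\varepsilon/2)$-separated set with more than $e^\ell$ members. If $\ell\ge\log2$, keep $\lfloor e^\ell\rfloor$ of them. The logarithm of this number lies between $\ell/2$ and $\ell$, so (4.11) gives $V^*\ge c\ell/\nu$, as required.

If $\ell<\log2$, keep two members, at distance $\delta\ge\varepsilon/2$. When $\rho\nu\delta^2\ge\log2$, inequality (4.11) applies to this pair and gives $V^*\ge c(\log2)/\nu\ge c\ell/\nu$. Otherwise use the prior of Step 2 on the pair. The log-odds have mean zero and variance at most $4M\nu\delta^2\le C$. By Chebyshev's inequality, both credibilities exceed some $c$ with probability at least $1/2$. Then $V^*\ge c\delta^2$. This proves (a).

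*Step 4. A fixed prior.* Suppose that $\mathfrak H$ is not totally bounded. It contains an infinite $\delta$-separated sequence $f_1,f_2,\dots$ for some $\delta>0$. Fix $B>0$ and put

$$a=\kappa\delta/\sqrt M,\qquad B'=B+4\log M,\qquad\tau=a/(2B').$$

Passing to a subsequence, suppose that all the numbers $\gamma(\log f_k)$ lie in an interval $[m,m+a\tau/4]$. Give these hypotheses any positive nonincreasing prior weights $\pi_k$.

The quantity $\log Z_\nu$ equals the average log-likelihood under $q^{(\nu)}$ minus the divergence of $q^{(\nu)}$ from $\pi$. Therefore, whenever $\pi_N\ge N^{-B}$,

$$\langle S\rangle_\nu+\nu\Big(m+\frac{a\tau}4\Big)\ge\log Z_\nu\ge\max_{k\le N}S_k+\nu m-B\log N .$$

With $t=\sqrt{(\log N)/\nu}$, inequalities (2.3), (4.9) and (4.10) give

$$2M^6\,\mathbb EV^{(\nu)}\ge at-B't^2-\frac{a\tau}4 .\tag{4.12}$$

The right side tends to $a\tau/4>0$ as $t\to\tau$. Taking $\pi_k=1/[k(k+1)]$, $B=3$ and $N=\lceil e^{\tau^2\nu}\rceil$ proves (b). ∎

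### • F. Examples

Let $N(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $\mathfrak H$. We insert a maximal separated set in (4.1) and use Dudley's bound.

*Parametric models.* If $N(\varepsilon)\le(C/\varepsilon)^k$ for $0<\varepsilon\le2$, the choice $\varepsilon=\sqrt{k/\nu}$ gives $\Gamma(\nu)=O(\sqrt{k/\nu})$ for $\nu\ge k$. On the other hand, a fixed model containing two hypotheses at distance $\delta>0$ has $\Gamma(\nu)\ge c\nu^{-1/2}$. Indeed, either $\varepsilon(T)\ge\delta/3$, or $T$ contains two points at distance at least $\delta/3$. Under the assumptions of Theorem 4, the worst root-mean-square width is therefore of order $\nu^{-1/4}$.

*Nonparametric models.* Suppose $\log N(\varepsilon)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\to0$. The choice $\varepsilon=\nu^{-1/(2+\alpha)}$ gives

$$\Gamma(\nu)\asymp\nu^{-1/2}\quad(0<\alpha<2),\qquad\Gamma(\nu)\asymp\nu^{-2/(2+\alpha)}\quad(\alpha>2).$$

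The second lower bound follows from $|T|\ge N(3\varepsilon(T))$. For $\alpha>2$, the width $\nu^{-1/(2+\alpha)}$ is the one which the entropy condition of [4] yields for a correct model with a well-chosen prior. For bounded densities, Theorem 3 guarantees this width with a wrong model and any admissible prior, although it gives no control over the centre.

*A centre that remains random.* Let $\gamma$ be uniform on the circle, let $f_\theta(x)\propto e^{\cos(x-\theta)}$, and take the uniform prior. Write $\sum_te^{iX_t}=r_\nu e^{i\phi_\nu}$. The credibility density is proportional to $\exp[r_\nu\cos(\theta-\phi_\nu)]$. By the central limit theorem, $r_\nu/\sqrt\nu$ tends in law to a positive variable. The width is thus of order $\nu^{-1/4}$ in probability for this one fixed prior, while the centre $\phi_\nu$ is uniformly distributed at every stage.

## 5. Inductive entropy of an infinite list

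### • A. Statement of theorem

An infinite separated list is not totally bounded, so here the prior must bring about the concentration. The exponent at which this happens is not finite: every polynomial rate of decay is too slow. The unfavourable example uses independent features, as does that of Grünwald and Langford [8].

**Theorem 5.** *For prior weights $\pi_1\ge\pi_2\ge\dots>0$, the following are equivalent.*

*(i) $\log(1/\pi_k)/\log k\to\infty$.*

*(ii) $U^{(\nu)}\to0$ in probability for every i.i.d. source $\gamma$ and every list of densities $f_1,f_2,\dots$ that is uniformly bounded above, is $\delta$-separated for some $\delta>0$, and has $\gamma(\log f_j)>-\infty$ for some $j$.*

### • B. Proof of fifth theorem

Assume (i), and let $f_k\le M$. Let $r$ be the probability vector proportional to $\sqrt{q^{(\nu)}_k}$, that is, to $\sqrt{\pi_k}\prod_t\sqrt{f_k(X_t)}$. It is well defined because $\sum\sqrt{\pi_k}<\infty$. By Jensen's inequality,

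$$U^{(\nu)}\le2\log\sum_k\sqrt{q^{(\nu)}_k}\le-2\log\max_kr_k.\tag{5.1}$$

It suffices to show that $\max r_k\to1$ in probability.

Fix $s>0$ and put $N=\lceil e^{s\nu}\rceil$. Since $\gamma(\sqrt{f_k})\le1$, the unnormalized weights with $k>N$ have expected sum at most $\sum_{k>N}\sqrt{\pi_k}$. By (i), this is $o(e^{-C\nu})$ for every $C$. By the law of large numbers, the weight of hypothesis $j$ eventually exceeds $e^{-C_0\nu}$ for some constant $C_0$. Hence $r\{k>N\}\to0$ in probability.

Let $r'$ be $r$ conditioned on $k\le N$. It is the credibility distribution of the densities $g_k=\sqrt{f_k}/\gamma(\sqrt{f_k})$, $k\le N$, under the prior proportional to $\sqrt{\pi_k}\,\gamma(\sqrt{f_k})^\nu$. This prior is admissible once $N\ge j$.

Since $\gamma(\sqrt{f_k})\ge M^{-1/2}$, we have $g_k\le M$. Also $\|g_k\|\ge1$, so $\sqrt{f_k}=g_k/\|g_k\|$ is the projection of $g_k$ on the unit ball of $L^2(\gamma)$. For $k\ne l$, therefore,

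$$\delta\le d(f_k,f_l)\le\|g_k-g_l\|\le2\sqrt M\,d(g_k,g_l).$$

Apply Theorem 3 with $\eta=1$ and $T=\{g_1,\dots,g_N\}$, and use (2.3). This gives

$$\limsup_\nu\,\mathbb E\Big(1-\sum_k(r'_k)^2\Big)\le\frac{256M^2}{\delta^2}\big(\sqrt{2s}+s\big).$$

Now $\max r'_k\ge\sum(r'_k)^2$, and $s$ is arbitrary. Thus $\max r_k\to1$ in probability, and (ii) follows from (5.1).

If (i) fails, there is a $B$ with $\pi_N\ge N^{-B}$ for infinitely many $N$. Let one datum be an infinite sequence $x$ of independent fair signs, and take $f_k(x)=1+x_k/2$. These densities lie between $1/2$ and $2$, are at equal positive distances, and share the same value of $\gamma(\log f_k)$.

Apply (4.12) along those $N$, with $\nu=\lceil\tau^{-2}\log N\rceil$. It bounds $\mathbb EV^{(\nu)}$ away from zero on a subsequence. But

$$V^{(\nu)}\le2\Big(1-\sum_k\big(q^{(\nu)}_k\big)^2\Big)\le2\min(1,U^{(\nu)}).$$

Hence $U^{(\nu)}$ does not tend to zero in probability. ∎

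## References and Footnotes

1. Satosi Watanabe, "Information-theoretical aspects of inductive and deductive inference," *IBM Journal of Research and Development* **4**, 208 (1960). See Requirement (10), Eq. (4.16) and the end of Section 6C.
2. R. H. Berk, *Annals of Mathematical Statistics* **37**, 51 (1966).
3. C. R. Shalizi, *Electronic Journal of Statistics* **3**, 1039 (2009).
4. S. Ghosal, J. K. Ghosh and A. W. van der Vaart, *Annals of Statistics* **28**, 500 (2000).
5. B. J. K. Kleijn and A. W. van der Vaart, *Annals of Statistics* **34**, 837 (2006).
6. Z. Yang and T. Zhu, *Proceedings of the National Academy of Sciences* **115**, 1854 (2018).
7. J. H. Huggins and J. W. Miller, "Reproducible model selection using bagged posteriors," arXiv:2007.14845. See Theorems 3.1 and 3.2.
8. P. Grünwald and J. Langford, "Suboptimal behavior of Bayes and MDL in classification under misspecification," arXiv:math/0406221. Polynomial priors are discussed in Section 5.1.
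9. E. Bates and S. Chatterjee, "The endpoint distribution of directed polymers," *Annals of Probability* **48**, 817 (2020).
10. J.-P. Kahane and J. Peyrière, *Advances in Mathematics* **22**, 131 (1976).
11. Sumio Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.
12. G. Aminian, Y. Bu, L. Toni, M. Rodrigues and G. Wornell, "An exact characterization of the generalization error for the Gibbs algorithm," *Advances in Neural Information Processing Systems* **34** (2021).
13. R. Eldan, *Geometric and Functional Analysis* **28**, 1548 (2018).
14. S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213.
15. K. Schmidt, *Cocycles of Ergodic Transformation Groups*, Macmillan of India, 1977. See also J. Aaronson and B. Weiss, "Remarks on the tightness of cocycles," *Colloquium Mathematicum* **84/85**, 363 (2000).
16. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Chapters 7 and 8.
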